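\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{Tr}

\title{Local PCA with Curvature: The Eigenvalues, by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Curvature perturbs the eigenvalues from which local PCA reads the dimension of a manifold. Gilbert and O'Neill base their estimator CA-PCA on two trace formulas and two eigenvalue bounds that describe this perturbation for a quadratic embedding. We give a short proof of their result, in corrected form, from an exact identity obtained by integration by parts. The proof needs no expansion of the boundary or the volume of the neighborhood. It gives the tangential trace formula as stated, improves both eigenvalue bounds, and has error constants independent of the ambient dimension. The normal trace formula is false as stated; we give a counterexample and prove the correct one.
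\end{abstract}

\section{Introduction}

When data in $\R^D$ are concentrated near a $d$-dimensional manifold, one can try to recover $d$ by applying principal component analysis (PCA) to the points in a small ball. For a flat manifold, the resulting covariance matrix has $d$ equal eigenvalues and the others vanish. The estimator of \cite{LON} compares the observed spectrum with this pattern. Gilbert and O'Neill \cite{GO} compare it instead with the spectrum of a quadratic graph, and call the resulting method curvature-adjusted PCA (CA-PCA). Their main result, \cite[Proposition 3.1]{GO}, gives the leading effect of curvature on that spectrum.

Such expansions have a longer history. Surfaces in $\R^3$ are treated in \cite{PWYLH}, hypersurfaces in \cite{AKP1}, and the volume of the neighborhood in \cite{KP}. Wu and Wu \cite[Proposition 3.1]{WW} use normal coordinates to expand the second moments about the base point, to higher order and for nonuniform densities. The closest work is that of \'Alvarez-Vizoso, Kirby, and Peterson \cite[Section 5]{AKP2}. They expand the unnormalized covariance matrix of a smooth submanifold of any codimension, and express its tangential part through the Weingarten operator of the mean curvature vector. The leading terms below are therefore not new. Our contribution is the proof.

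The arguments in \cite{GO,AKP1,AKP2} follow a common plan: solve for the boundary of the neighborhood in polar coordinates, expand the volume and the second moments separately, and evaluate the resulting monomials over the sphere, up to degree six. One expansion must then be divided by the other to normalize. \textit{Our observation is that an integration by parts writes the normalized tangential covariance exactly as a multiple of the identity plus terms that are already quadratic in the curvature.} Those terms can be evaluated on the flat ball, and the unknown multiple is found by taking a trace. We never solve for the boundary, compute the correction to the volume, or meet a moment of degree six. The bounds on individual eigenvalues, which take a separate calculation in \cite{GO}, follow from the same formula.

The tool itself is classical. The identity is of the type introduced by Stein \cite{Stein}, and in the flat case our weight $(1-|x|^2)/2$ is the usual Stein kernel of the ball; see \cite[Section 4.2]{MRRS} for elliptical distributions. Testing against the position vector times a radial cutoff is also how one proves the monotonicity formula for minimal submanifolds \cite[Section 17]{Simon}. A Gaussian Stein identity is used to expand a posterior mean on a manifold in \cite[Appendix B.3]{Rawal}. We have not seen this device applied to the present problem.

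One assertion of \cite[Proposition 3.1]{GO}, the formula for the trace of the normal block, cannot be proved as printed, because it fails already for a parabola. We prove the correct formula with the same order of error. The other three assertions are proved in full, with no added hypothesis.

Section \ref{sec:background} fixes notation and lists the moments of the flat ball. Section \ref{sec:main} states the result, explains its effect on CA-PCA, and proves it. Section \ref{sec:examples} gives the counterexample and a check of the constants, and Section \ref{sec:conclusion} concludes. The flat moments are derived in Appendix \ref{sec:appendix}, so that the proof depends on none of the works cited above.

\section{Background and Problem Setup}\label{sec:background}

By the covariance matrix of a finite measure we mean $\E[ZZ^T]-\E[Z]\E[Z]^T$, where $Z$ is distributed according to the normalized measure. We write $I$ for the $d\times d$ identity and $\|\cdot\|$ for the operator norm. Unless stated otherwise, $O(t)$ denotes a scalar or matrix of norm at most $Ct$, with $C$ depending only on $d$.

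Let $U$ be the closed unit ball of $\R^d$, let $Y$ be uniformly distributed on $U$, and set
\begin{equation*}
    w_0(y)=\frac{1-|y|^2}{2},\qquad \kappa=\frac{1}{(d+2)(d+4)}.
\end{equation*}
The following standard formulas are the only integrals we evaluate. The first is the flat calibration used in \cite{LON}.

\begin{lemma}\label{lemma:flat}
For every symmetric $d\times d$ matrix $M$,
\begin{equation*}
    \E[YY^T]=\frac{I}{d+2},\qquad
    \E[w_0(Y)YY^T]=\kappa I,\qquad
    \E[(Y^TMY)YY^T]=\kappa\big(\tr(M)I+2M\big).
\end{equation*}
\end{lemma}

Multiplying the first and third formulas by $M$ and taking traces gives
\begin{equation}\label{eq:flat scalar}
    \E[Y^TMY]=\frac{\tr M}{d+2},\qquad
    \E[(Y^TMY)^2]=\kappa\big((\tr M)^2+2\tr(M^2)\big).
\end{equation}

\section{Main Results and Consequences for CA-PCA}\label{sec:main}

We begin with the statement and its relation to the one in \cite{GO}. We then recompute the constant that calibrates CA-PCA. The proof is in Subsection \ref{subsec:proof}.

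\subsection{First-Order Behavior of the Covariance Matrix}

Let $M_1,\ldots,M_{D-d}$ be symmetric $d\times d$ matrices, put $Q_j(x)=x^TM_jx$, and let $\mathcal{M}_Q\subset\R^D$ be the image of
\begin{equation}\label{eq:graph}
    x\mapsto\big(x,Q_1(x),\ldots,Q_{D-d}(x)\big),\qquad x\in\R^d.
\end{equation}
The Riemannian volume on the part of $\mathcal{M}_Q$ inside the unit ball of $\R^D$ has a covariance matrix
\begin{equation*}
    \Sigma=\begin{bmatrix}\Sigma_1&\Sigma_{12}\\ \Sigma_{12}^T&\Sigma_2\end{bmatrix},
\end{equation*}
whose tangential block $\Sigma_1$ has size $d\times d$. As in \cite{GO}, curvature is measured by
\begin{equation*}
    A=\sum_j\tr(M_j^2),\qquad B=\sum_j(\tr M_j)^2,\qquad \Lambda=\max_j\|M_j\|.
\end{equation*}
These satisfy $\sum_j\|M_j\|^2\le A$ and $B\le dA$. We also use the matrix
\begin{equation*}
    H=\sum_j\tr(M_j)M_j,
\end{equation*}
a constant multiple of the Weingarten operator that appears in \cite{AKP2}. Its trace is $B$, and
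\begin{equation}\label{eq:H bound}
    2\|H\|\le\sum_j2\|M_j\|\,|\tr M_j|\le\sum_j\Big(2\|M_j\|^2+\frac12(\tr M_j)^2\Big)\le 2A+\frac B2.
\end{equation}

\begin{proposition}\label{prop:main}
We have $\Sigma_{12}=0$ and
\begin{align}
    \Sigma_1&=\frac{1-\kappa(2A-B)}{d+2}\,I-2\kappa H+O(A^2),\label{eq:Sigma1}\\
    \tr(\Sigma_2)&=\frac{2}{(d+2)(d+4)}A-\frac{2}{(d+2)^2(d+4)}B+O(A^2).\label{eq:trace2}
\end{align}
Consequently,
\begin{equation}\label{eq:trace1}
    \tr(\Sigma_1)=\frac{d}{d+2}-\frac{2d}{(d+2)^2(d+4)}A-\frac{1}{(d+2)^2}B+O(A^2),
\end{equation}
and each eigenvalue $\lambda_i$ of $\Sigma_1$ satisfies
\begin{align}
    \lambda_i&\ge\frac{1}{d+2}-\frac{2d+6}{(d+2)^2(d+4)}A-\frac{d}{2(d+2)^2(d+4)}B+O(A^2),\label{eq:lower}\\
    \lambda_i&\le\frac{1}{d+2}+\frac{2d+2}{(d+2)^2(d+4)}A+\frac{1}{2(d+2)^2}B+O(A^2).\label{eq:upper}
\end{align}
\end{proposition}

Since $A\le d(D-d)\Lambda^2$, every error term is $O(\Lambda^4)$ for fixed $d$ and $D$, which is the form used in \cite{GO}. Thus \eqref{eq:trace1} is the tangential trace formula of \cite[Proposition 3.1]{GO}. The lower bound there is \eqref{eq:lower} with numerators $20d+42$ and $11d+20$ in place of $2d+6$ and $d$. The upper bound there is \eqref{eq:upper} with $5d+8$ in place of $2d+2$. Both follow from ours because $A,B\ge0$.

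The remaining assertion in \cite{GO} reads
\begin{equation}\label{eq:printed}
    \tr(\Sigma_2)=\frac{2}{(d+2)^2}A+O(\Lambda^4).
\end{equation}
It must be replaced by \eqref{eq:trace2}. Its main term is too large by $(4A+2B)/((d+2)^2(d+4))$, which is positive unless $\mathcal{M}_Q$ is flat. Subsection \ref{subsec:parabola} disproves \eqref{eq:printed} directly and locates the error.

\subsection{The Calibration of CA-PCA}

CA-PCA adds a multiple of $\tr(\Sigma_2)$ to each tangential eigenvalue in order to restore the flat value $1/(d+2)$. The multiple is chosen under the modeling assumption $A=B$. With that assumption, \eqref{eq:trace2} and \eqref{eq:trace1} give
\begin{equation*}
    \frac1d\tr(\Sigma_1)+\frac{3d+4}{2d(d+1)}\tr(\Sigma_2)=\frac{1}{d+2}+O(A^2).
\end{equation*}
Starting from \eqref{eq:printed}, Gilbert and O'Neill obtain the smaller coefficient $(3d+4)/(2d(d+4))$, which they then double on heuristic grounds. The factor needed to reach the correct coefficient is $(d+4)/(d+1)$. Their doubling therefore goes in the right direction, and it is exactly right for $d=2$.

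\subsection{Proof of Proposition \ref{prop:main}}\label{subsec:proof}

We may assume $A\le1$. Otherwise, since $\tr\Sigma\le1$, every term in \eqref{eq:Sigma1}--\eqref{eq:upper} is $O(A^2)$.

The metric and volume density of the parametrization \eqref{eq:graph} are
\begin{equation*}
    G(x)=I+4\sum_jM_jxx^TM_j,\qquad S(x)=\sqrt{\det G(x)}.
\end{equation*}
The unit ball of $\R^D$ cuts out the region $R=\{w\ge0\}\subset U$, where
\begin{equation}\label{eq:w}
    w(x)=\frac12\Big(1-|x|^2-\sum_jQ_j(x)^2\Big).
\end{equation}
The boundary of $R$ is smooth, because $x\cdot\nabla w(x)<0$ for $x\ne0$.

Let $X$ be a random point of $R$ with density proportional to $S$. Then $\Sigma$ is the covariance matrix of $(X,Q_1(X),\ldots,Q_{D-d}(X))$. Whatever the value of $A$, the functions $w$, $S$, and $Q_j$ are even, so $\E[X]=0$, $\Sigma_{12}=0$, and $\Sigma_1=\E[XX^T]$.

We need only a crude comparison of $X$ with $Y$.

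\begin{lemma}\label{lemma:crude}
For bounded measurable $f$ on $U$, we have $\E[f(X)]=\E[f(Y)]+O(A\sup|f|)$.
\end{lemma}

\begin{proof}
For $x\in U$,
\begin{equation}\label{eq:crude}
    \sum_jQ_j(x)^2\le A|x|^2,\qquad I\preceq G(x)\preceq(1+4A)I.
\end{equation}
Hence $R$ contains the ball of radius $(1+A)^{-1/2}$ about the origin, and $1\le S\le1+O(A)$ on $U$. It follows that $\int_RfS\,dx=\int_Uf\,dx+O(A\sup|f|)$. Divide this by the same equation for $f=1$, whose left side is at least $2^{-d/2}\operatorname{vol}(U)$.
\end{proof}

\paragraph{The normal block.}
Apply Lemma \ref{lemma:crude} to $\sum_jQ_j^2$ and to each $Q_j$, and use \eqref{eq:flat scalar}:
\begin{equation}\label{eq:Q moments}
    \sum_j\E[Q_j(X)^2]=\kappa(2A+B)+O(A^2),\qquad
    \E[Q_j(X)]=\frac{\tr M_j}{d+2}+O(A\|M_j\|).
\end{equation}
Subtracting the squared means gives $\tr(\Sigma_2)=\kappa(2A+B)-B/(d+2)^2+O(A^2)$, which is \eqref{eq:trace2}.

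\paragraph{The tangential block.}
The vector field $w(x)S(x)x$ vanishes on $\partial R$. By the divergence theorem, its Jacobian matrix
\begin{equation*}
    S\,\big(wI+x(\nabla w+w\nabla\log S)^T\big)
\end{equation*}
has integral zero over $R$. From \eqref{eq:w} and Jacobi's formula $\partial_k\log S=\frac12\tr(G^{-1}\partial_kG)$,
\begin{equation*}
    \nabla w=-x-2\sum_jQ_jM_jx,\qquad \nabla\log S=4\sum_jM_jG^{-1}M_jx.
\end{equation*}
We obtain the exact identity
\begin{equation}\label{eq:exact}
    \Sigma_1=\E[w]\,I+\sum_j\E\big[\,4w\,XX^TM_jG^{-1}M_j-2Q_j\,XX^TM_j\,\big],
\end{equation}
in which $w$, $G$, and $Q_j$ are evaluated at $X$.

Each term of the $j$-th summand contains two factors of $M_j$. By \eqref{eq:crude} and Lemma \ref{lemma:crude}, replacing $G^{-1}$ by $I$, then $w$ by $w_0$, and then $X$ by $Y$ changes that summand by $O(A\|M_j\|^2)$. By Lemma \ref{lemma:flat}, what remains is
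\begin{equation*}
    4\kappa M_j^2-2\kappa\big(\tr(M_j)I+2M_j\big)M_j=-2\kappa\tr(M_j)M_j.
\end{equation*}
Summing over $j$,
\begin{equation}\label{eq:almost}
    \Sigma_1=\E[w]\,I-2\kappa H+O(A^2).
\end{equation}

To find $\E[w]$, compute $\tr(\Sigma_1)=\E|X|^2$ once from \eqref{eq:almost} and once from \eqref{eq:w} and \eqref{eq:Q moments}:
\begin{equation*}
    d\,\E[w]-2\kappa B=1-2\E[w]-\kappa(2A+B)+O(A^2).
\end{equation*}
Thus $(d+2)\E[w]=1-\kappa(2A-B)+O(A^2)$, and \eqref{eq:almost} becomes \eqref{eq:Sigma1}. Its trace is \eqref{eq:trace1}.

Finally, let $v$ be a unit eigenvector of $\Sigma_1$ for $\lambda_i$. By \eqref{eq:Sigma1},
\begin{equation*}
    \lambda_i=v^T\Sigma_1v=\frac{1}{d+2}-\frac{2A-B+2(d+2)\,v^THv}{(d+2)^2(d+4)}+O(A^2).
\end{equation*}
Since $2|v^THv|\le2A+B/2$ by \eqref{eq:H bound}, this gives \eqref{eq:lower} and \eqref{eq:upper}. \qed

\section{Examples}\label{sec:examples}

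Both examples are computed without using Proposition \ref{prop:main}.

\subsection{A Parabola}\label{subsec:parabola}

Take $d=1$, $D=2$, and $Q_1(x)=cx^2$, so that $A=B=\Lambda^2=c^2$. The density of $X$ is proportional to $\sqrt{1+4c^2x^2}$ on $\{x^2+c^2x^4\le1\}$. As $c\to0$, it converges boundedly to the uniform density on $(-1,1)$. Therefore
\begin{equation*}
    \frac{\tr(\Sigma_2)}{c^2}=\E[X^4]-\E[X^2]^2\longrightarrow\frac15-\frac19=\frac{4}{45}.
\end{equation*}
This agrees with \eqref{eq:trace2} and disproves \eqref{eq:printed}, which would make the limit $2/9$.

The discrepancy comes from one exponent. In \cite[Appendix A.8]{GO}, the passage to polar coordinates writes $Q_j(r\theta)^2$ as $r^2Q_j(\theta)^2$ instead of $r^4Q_j(\theta)^2$. With the exponent restored, that calculation also leads to \eqref{eq:trace2}.

\subsection{A Spherical Cap}

For $0<c<1$, consider the sphere $z=c(|x|^2+z^2)$ in $\R^2\times\R$. It is not itself a quadratic graph, but it osculates $z=c|x|^2$ and so provides a check on the constants. The unit ball cuts out the cap $0\le z\le c$, on which $z$ is uniformly distributed by Archimedes' theorem. Since $|x|^2=z/c-z^2$, the two traces are exactly
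\begin{equation*}
    \tr(\Sigma_1)=\frac12-\frac{c^2}{3},\qquad \tr(\Sigma_2)=\frac{c^2}{12}.
\end{equation*}
These are the main terms of \eqref{eq:trace1} and \eqref{eq:trace2} for $d=2$, $A=2c^2$, and $B=4c^2$. Formula \eqref{eq:printed} would give $c^2/4$ for the second.

\section{Conclusion}\label{sec:conclusion}

The eigenvalue estimates behind CA-PCA follow from the identity \eqref{eq:exact} and the second and fourth moments of a flat ball. The identity also displays the cancellation that the bounds in \cite{GO} do not use: the volume density contributes $4\kappa M_j^2$, and the shape of the region removes it. To leading order, the tangential eigenvalues differ from one another only through $H$.

We have run no experiments. Whether the corrected calibration improves CA-PCA on finite samples remains to be tested.

\appendix

\section{Integral Computations}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lemma:flat}]
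The radius $|Y|$ has density $d\,r^{d-1}$ on $[0,1]$, so $\E|Y|^m=d/(d+m)$. By orthogonal invariance, $\E[YY^T]=I/(d+2)$ and $\E[|Y|^2YY^T]=I/(d+4)$. Half their difference is $\E[w_0(Y)YY^T]=\kappa I$.

The vector field $w_0(y)(y^TMy)y$ vanishes on $\partial U$, so its Jacobian matrix has integral zero over $U$. Since $\nabla w_0=-y$, this says that
\begin{equation*}
    \E[(Y^TMY)YY^T]=\E[w_0(Y)\,Y^TMY]\,I+2\,\E[w_0(Y)YY^T]\,M=\kappa\tr(M)I+2\kappa M.\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKP2} J. \'Alvarez-Vizoso, M. Kirby, and C. Peterson, \emph{Integral invariants from covariance analysis of embedded Riemannian manifolds}, arXiv:1804.10425, 2018.

\bibitem{AKP1} J. \'Alvarez-Vizoso, M. Kirby, and C. Peterson, \emph{Manifold curvature descriptors from hypersurface integral invariants}, arXiv:1804.04808, 2018.

\bibitem{GO} A. C. Gilbert and K. O'Neill, \emph{CA-PCA: Manifold dimension estimation, adapted for curvature}, arXiv:2309.13478, 2023. All references are to the arXiv text.

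\bibitem{KP} L. Karp and M. Pinsky, \emph{Volume of a small extrinsic ball in a submanifold}, Bull. London Math. Soc., 21 (1989), pp. 87--92.

\bibitem{LON} U. Lim, H. Oberhauser, and V. Nanda, \emph{Tangent space and dimension estimation with the Wasserstein distance}, arXiv:2110.06357, 2021.

\bibitem{MRRS} G. Mijoule, M. Rai\v{c}, G. Reinert, and Y. Swan, \emph{Stein's density method for multivariate continuous distributions}, arXiv:2101.05079, 2021.

\bibitem{PWYLH} H. Pottmann, J. Wallner, Y.-L. Yang, Y.-K. Lai, and S.-M. Hu, \emph{Principal curvatures from the integral invariant viewpoint}, Comput. Aided Geom. Design, 24 (2007), pp. 428--442.

\bibitem{Rawal} D. Rawal, \emph{Rao-Blackwellized score matching on manifolds}, arXiv:2605.25567, 2026.

\bibitem{Simon} L. Simon, \emph{Lectures on Geometric Measure Theory}, Proc. Centre Math. Anal. 3, Australian National University, Canberra, 1983.

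\bibitem{Stein} C. M. Stein, \emph{Estimation of the mean of a multivariate normal distribution}, Ann. Statist., 9 (1981), pp. 1135--1151.

\bibitem{WW} H.-T. Wu and N. Wu, \emph{Think globally, fit locally under the manifold setup: Asymptotic analysis of locally linear embedding}, arXiv:1703.04058, 2017.

\end{thebibliography}

\end{document}
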